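# Online Partial Service Hosting with Overlapping Requests: A Super-Polylogarithmic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a provider that rents edge resources and can host none, a fraction $\alpha$, or all of its service. Earlier work fixes the content of the partial level and obtains a constant competitive ratio. Here the service has $n$ equal-sized components, and the provider chooses online which $k=\alpha n$ of them to host. A request needs an arbitrary set of components and is forwarded to the cloud if one of them is missing.

For large $k$, $\alpha\le1/2$ and any sufficiently small constant rent, we show that every randomized policy has competitive ratio $\Omega(\min\{1/\alpha,\Psi(k)\})$, where
$$\Psi(k)=\exp\big((\ln\ln k)^{\ln\ln\ln k}\big)$$
grows faster than every power of $\log k$. A policy that never hosts partially is $4/\alpha$-competitive. It is therefore optimal up to a constant factor whenever $\alpha\ge1/\Psi(k)$.

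The same construction rules out polylogarithmic competitive ratios for caching with bypassing, when requests are arbitrary bundles or items have arbitrary acyclic dependencies. The proofs are self-contained and rest on a reduction that turns locally decodable codes into hard request sequences.

## 1 Introduction

Edge platforms let an application provider rent resources close to its users on short contracts. The provider pays rent for what it hosts, pays to fetch data from the cloud, and pays for each request that it forwards. Narayana, Agarwala, Prakash, Karamchandani and Moharir [1] added the option of hosting a fraction $\alpha$ of the service. Their policy, $\alpha$-RetroRenting, is $6$-competitive when partial hosting reduces the cost of every request by the same factor and the fetch cost is large enough.

The applications in [1] involve a second decision, namely *which* fraction to host. A translation service must choose its language pairs, and a navigation service its routes. In the navigation experiment of [1], this choice is made once, from three years of past queries. We ask how well it can be made online.

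If every request needs one component, the choice resembles paging, for which randomized policies are $O(\log k)$-competitive. A request to a service, however, may need several components, and different requests may share them. For a cache of fixed size, logarithmic guarantees are known with shared components but no forwarding, and with forwarding but single-component requests. We show that no polylogarithmic guarantee survives when both features are present.

### 1.1 Main Contributions

- We keep the three hosting levels and the linear rent and fetch costs of [1], and let the policy choose the content of the partial level. For large $k$ and $1/\Psi(k)\le\alpha\le1/2$, the optimal competitive ratio is $\Theta(1/\alpha)$, with or without randomization (Theorem 1).
- For a cache of size $k$ with unit costs, bundle requests and bypassing, we prove a randomized lower bound of $\Omega(\Psi(k))$. It also holds for dependency-aware caching with bypassing [9], where the best earlier lower bound known to us is logarithmic (Theorem 2).
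- We derive both bounds from a general reduction from locally decodable codes (Theorem 3). Applied to a recent private information retrieval (PIR) protocol [17], it improves $\Psi(k)$ to $\exp\exp(\Omega(\sqrt{\ln\ln k}))$. This improvement is the only result that depends on [17].

The lower bounds allow unlimited computation and make no complexity assumption. The hard instances use requests that need many components.

### 1.2 Related Work

Service hosting has been studied from the viewpoint of the edge operator [4] and from that of the application provider [1, 2]. Prakash, Karamchandani and Moharir [3] allow several partial levels and study regret. In [1, 3], the hosted fraction determines the hosting state.

The randomized competitive ratio of paging is $\Theta(\log k)$ [5], and it remains logarithmic when requests may be bypassed at a price [6]. Qin and Etesami [7] study requests for bundles of files. Bienkowski et al. [8] introduced caching with bypassing under tree dependencies.

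The closest work is by Dallot, Jafari Fesharaki, Pacut and Schmid [9], who allow any acyclic dependency graph. They obtain the ratio $O(\log k)$ without bypassing and $O(\sqrt{k\log k})$ with it. Theorem 2 shows that the second bound cannot be made polylogarithmic. The static choice of which components to leave out is the minimum $k$-union problem [10]. Its computational difficulty has no bearing on our bounds.

Our codes are a variant of the smooth codes of Katz and Trevisan [11], which are closely related to PIR [15, 16]. We instantiate them with the matching-vector construction of Yekhanin [12] and Efremenko [13], which uses set systems in the style of Grolmusz [14].

Three further tools are borrowed. Lemma 2 is a weak form of the expansion theorem of Kalev and Ta-Shma [18], and its proof follows their idea. Comparing multilinear extensions along axis-parallel lines goes back to Babai, Fortnow and Lund [19]. Passing from entropy to set size by taking products is the flattening technique used, for example, by Goldreich and Vadhan [20]. Lemma 1 is related in spirit to Aaronson's use of locally decodable codes as randomized advice [21].

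## 2 System Setup

### 2.1 Network Model and Request Arrivals

The cloud stores a service made of $n$ components of equal size. In time-slot $t$, the edge server hosts a set $S_t$ of components, with $S_0=\emptyset$.

At most one request arrives in a slot. It is a set $R_t$ of components, called a *bundle*. We put $R_t=\emptyset$ if there is no arrival. The request is served at no cost if $R_t\subseteq S_t$. Otherwise it is forwarded at a cost of one unit.

### 2.2 Partial Service Hosting and Cost Model

**Model 1 (Three hosting levels).** Let $k=\alpha n$ be a positive integer, and let $M\ge1$ be the cost of fetching the whole service. In slot $t$, the rent $c_t>0$ is announced, the policy chooses $S_t$ with $|S_t|\in\{0,k,n\}$, and then $R_t$ arrives. The cost of the slot is
$$M\frac{|S_t\setminus S_{t-1}|}{n}+c_t\frac{|S_t|}{n}+\mathbb 1[R_t\not\subseteq S_t].$$

**Model 2 (Fixed capacity).** There is no rent, fetching a component costs one unit, and $|S_t|\le k$. The policy may change the hosted set after seeing the request.

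In the *dependency version* of Model 2 [9], components are the vertices of a known directed acyclic graph. A component can be hosted only together with its descendants, and each request names a single component.

### 2.3 Metric and Goal

An online policy $\mathcal P$ is *$\rho$-competitive* if there is a constant $A$ such that
$$\mathbb E[C^{\mathcal P}]\le\rho\,C^{\mathrm{OPT}}+A$$
for every input sequence fixed in advance. Here $C^{\mathrm{OPT}}$ is the optimal offline cost, and the expectation is over the policy's random choices. Our upper bound has $A=0$. Our lower bounds allow $A$ to depend on all system parameters.

## 3 Our Hosting Policy

The following policy for Model 1 ignores the partial level. It is a counter form of the idea behind RetroRenting [2], and serves as the benchmark that our lower bound matches.

**Algorithm 1: Whole-or-Nothing (WN).** Keep a counter $v$, initially $0$, and a flag, initially clear. In slot $t$:

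1. Set $v\leftarrow\max\{v-c_t,0\}$. If $v=0$, clear the flag.
2. Host the whole service if the flag is set, and nothing otherwise.
3. If a request arrives, set $v\leftarrow\min\{v+1,M\}$. If $v=M$, set the flag.

## 4 Analytical Results: Hosting and Caching

We state the results here and prove them in the appendices. Throughout, $k_0$ is a sufficiently large absolute constant and $\Psi(k)=\exp((\ln\ln k)^{\ln\ln\ln k})$.

Our first result limits what an online policy can gain from the partial level.

**Theorem 1.** *Consider Model 1 with any $M\ge1$.*

*(a) WN is $4/\alpha$-competitive.*

*(b) Let $k\ge k_0$ and $\alpha\le1/2$. There is $c_*=c_*(n,k,M)>0$ such that, for every constant rent $c\in(0,c_*]$, every randomized online policy has competitive ratio at least*
$$\frac1{72}\min\Big\{\frac1\alpha,\ \Psi(k)\Big\}.$$

For $1/\Psi(k)\le\alpha\le1/2$, the optimal ratio therefore lies between $1/(72\alpha)$ and $4/\alpha$. In this range, partial hosting improves the worst-case guarantee by at most a constant factor.

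Our next result concerns a cache of fixed size. It allows the online policy a little more capacity than the offline optimum.

**Theorem 2.** *Let $\varepsilon\ge0$ and $k^*=\min\{k,1/\varepsilon\}\ge k_0$. In each version of Model 2, there is a service for which every randomized online policy with capacity $(1+\varepsilon)k$ has competitive ratio at least $\Psi(k^*)/80$ against the offline optimum with capacity $k$.*

For $\varepsilon=0$ the bound is $\Psi(k)/80$. It excludes every ratio of the form $\exp((\ln\ln k)^{O(1)})$.

## 5 Analytical Results: Lower Bounds from Codes

Both lower bounds come from codes in which a few one-bit probes reveal any chosen message bit.

**Definition 1.** Let $T,N\ge2$, let $d\ge2$ be even, and let $\eta\in(0,1]$. A *$(T,N,d,\eta)$-code* consists of:

- a set $\mathcal A$ of positions with a distribution $\mu$, and an alphabet $\Sigma$;
- a table $f_\omega:\mathcal A\to\Sigma$ for every message $\omega\in\{\pm1\}^T$;
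- for every $j\in[T]$, a random *test* $w=(a_1,\dots,a_d;\sigma_1,\dots,\sigma_d)$, where each $a_\tau$ has distribution $\mu$ and $\sigma_\tau:\Sigma\to\{\pm1\}$.

The sets $\mathcal A$ and $\Sigma$, and the support of each test, have size at most $N$. For any table $f:\mathcal A\to\Sigma$, let
$$\Lambda_j(f)=\mathbb E\prod_{\tau=1}^d\sigma_\tau(f(a_\tau))$$
under the $j$-th test. We require a threshold $\lambda_0$ such that $\omega_j(\Lambda_j(f_\omega)-\lambda_0)\ge\eta$ for all $\omega$ and $j$. The *complexity* of the code is $\Pi=2^d\ln(NT)/\eta$.

**Theorem 3.** *There is an absolute constant $\kappa$ with the following property. Suppose that a $(T,N,d,\eta)$-code exists and that $\ln k\ge\Pi^\kappa$.*

*(a) In Model 1 with $\alpha\le1/T$ and any sufficiently small constant rent, every randomized online policy has ratio at least $T/48$.*

*(b) If $\varepsilon\le\exp(-\Pi^\kappa)$, then in each version of Model 2 there is a service for which every randomized online policy with capacity $(1+\varepsilon)k$ has ratio at least $T/80$.*

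The proof encodes a message $\omega$ in the set of components that the offline policy leaves out. Requests arrive in $T$ rounds, and round $j$ depends only on $\omega_j$. One omitted set is cheap in all $T$ rounds, but no large set is cheap for both values of any one bit. An online policy must therefore pay for a large change in a constant fraction of the rounds.

The reduction also applies to PIR. In one-round two-server PIR, a client retrieves a bit of a $T$-bit database by sending one query to each server. The distribution of each query is independent of the desired index. We call a perfectly correct protocol of this kind a *comparison protocol* if the client applies a function to each of the two answers, and the bit is $0$ exactly when the results agree. These functions may depend on the index and on the client's random choices. Reconstruction by a linear combination of the answers has this form.

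**Corollary 1.** *Suppose that comparison protocols with communication $C(T)$ exist for all $T$. Then Theorems 1(b) and 2 hold, for a suitable $k_0$, with $\Psi(k)$ replaced by*

*(a) $\exp\exp(\Omega(\sqrt{\ln\ln k}))$, if $C(T)=2^{O((\log\log T)^2)}$;*

*(b) $\exp((\ln k)^{\Omega(1)})$, if $C(T)=(\log T)^{O(1)}$.*

Theorem 22 of the preprint [17] states that, for every $T$, there is a one-round two-server PIR protocol with perfect correctness, perfect privacy and total communication $2^{O((\log\log T)^2)}$. In its proof, the client reconstructs the bit by a dot product. That protocol therefore supplies the hypothesis of (a).

We do not establish the hypothesis of (b). Read in reverse, (b) says that an $\exp((\ln k)^{o(1)})$-competitive policy for Model 2 would rule out comparison protocols with polylogarithmic communication.

## 6 Conclusions

When requests need overlapping sets of components, choosing what to host is harder than paging by more than any polylogarithmic factor. For $1/\Psi(k)\le\alpha\le1/2$, a policy that ignores the partial level is already optimal up to a constant in the worst case. We do not determine the exact growth of the ratio in Model 2. In particular, we leave open whether it is polynomial in $k$.

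## Appendix A: Proof of Theorem 3

Fix a $(T,N,d,\eta)$-code. All implied constants are absolute, and entropy $H$ is measured in nats. We use two standard facts.

**(F1)** Suppose that, given $Z$, the variables $V$ and $V'$ lie in a common set of size at most $e^\Gamma$, and that $\mathbb P(V\ne V')\le\epsilon$. Fano's inequality gives $H(V\mid V',Z)\le(\Gamma+2)\sqrt\epsilon$. The same bound then holds for $|H(V\mid Z)-H(V'\mid Z)|$.

**(F2)** The most likely value of $V$ given $Z$ is wrong with probability at most $H(V\mid Z)$. This follows from $1-\max p\le-\ln\max p\le H(p)$.

### A.1 Reading a message bit from an entropy

The first lemma replaces a test on $d$ positions by two maps that each see one position.

**Lemma 1.** *Let $\gamma=\eta\,8^{-d}d^{-2}$. There are an integer $2\le h\le\Pi^{O(1)}$, a map $a:\{0,1\}^h\to\mathcal A$, and, for $j\in[T]$ and $b\in\{\pm1\}$, numbers $\Theta_{j,b}$ and maps $\phi_{j,b}$ on $\{0,1\}^h\times\Sigma$ with at most $2^h$ values, such that the following holds. For $U$ uniform on $\{0,1\}^h$, put*
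$$\mathcal H_{j,b}(f)=H\big(\phi_{j,b}(U,f(a(U)))\big).$$
*Then, for every index $j$, message $\omega$ and table $f$,*
$$\mathcal H_{j,\omega_j}(f_\omega)\le\Theta_{j,\omega_j},\tag{1}$$
$$\mathcal H_{j,1}(f)+\mathcal H_{j,-1}(f)\ge\Theta_{j,1}+\Theta_{j,-1}+\gamma.\tag{2}$$

*Proof.* Draw independently the $j$-th test $w$, a uniform $\tau\in[d]$, and a uniform $\xi\in\{\pm1\}^d$ with product $b$. Output $(w,\xi,0)$ if $\sigma_\tau(f(a_\tau))=\xi_\tau$, and $(w,\xi,\tau)$ otherwise.

Given $(w,\xi)$, let $G$ be the number of indices that produce the first output. The output entropy is
$$H(w)+(d-1)\ln2+\ln d-\tfrac1d\,\mathbb E[G\ln G].$$
Since $d$ is even,
$$\mathbb P(G=g\mid w)=2^{-d}\binom dg\Big(1+(-1)^g\,b\prod_\tau\sigma_\tau(f(a_\tau))\Big).$$
The entropy therefore equals $B_j-b\gamma_0\Lambda_j(f)$, where $B_j$ does not depend on $b$ or $f$, and
$$\gamma_0=\frac{2^{-d}}d\sum_{g=0}^d(-1)^g\binom dg\,g\ln g.$$
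The sum is the $d$-th finite difference of $x\ln x$. By the mean value theorem for finite differences, it equals $(d-2)!/x^{d-1}$ for some $x\in(0,d)$. Since $d^{d-2}/(d-2)!\le e^d$, we obtain $\gamma_0\ge8^{-d}d^{-2}$, that is, $\gamma_0\eta\ge\gamma$.

We now generate this experiment from $h$ fair bits, with $h$ even. Put $N'=N2^d(d+1)$, which bounds the number of outputs. A distribution on at most $N'$ points can be sampled from $h/2$ bits, within its support, with total variation error at most $N'2^{-h/2}$.

Use the first half of $u\in\{0,1\}^h$ to sample $a(u)$ from $\mu$. This does not depend on $j$ or $b$. Use the second half to sample $(w,\xi,\tau)$ conditionally on $a_\tau=a(u)$. Define $\phi_{j,b}(u,s)$ as the output above, with $s$ in place of $f(a_\tau)$.

Choose $h=O(d+\log(N/\eta))$ so that
$$(\ln N'+2)\big(2N'2^{-h/2}\big)^{1/2}\le\gamma/4.$$
This implies $N'\le2^h$. By (F1), $\mathcal H_{j,b}(f)$ is within $\gamma/4$ of $B_j-b\gamma_0\Lambda_j(f)$ for every $f$. Both claims follow with $\Theta_{j,b}=B_j-b\gamma_0\lambda_0-3\gamma/4$. ∎

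### A.2 Identifying a polynomial from a residue

The next lemma shows that a member of a small set of polynomials is determined by its first few derivatives at a random point.

**Lemma 2.** *Let $q>\Delta$ be prime. Let $\mathcal S\subseteq\mathbb F_q[z]$ be a nonempty set of polynomials of degree at most $\Delta$, with $|\mathcal S|(K\Delta+1)<2^K$. There is a decoder that recovers each $p\in\mathcal S$ from $(\theta,\ p\bmod(z-\theta)^K)$ for all but at most $K\Delta$ values $\theta\in\mathbb F_q$.*

*Proof.* For a multilinear $Q\in\mathbb F_q[Y_0,\dots,Y_{K-1}]$, write $Q[p]=Q(p,p',\dots,p^{(K-1)})$. This polynomial has degree at most $K\Delta$. Requiring $Q[p]=0$ for all $p\in\mathcal S$ imposes fewer than $2^K$ homogeneous linear conditions. Choose a nonzero solution $Q$ of least total degree. It is not constant.

Let $Y_i$ be its variable of highest index, and write $Q=Q_1Y_i+Q_0$, where $Q_0,Q_1$ involve only earlier variables. By minimality, $Q_1[p]\ne0$ for some $p\in\mathcal S$. Fix any $\theta$ that is not one of the at most $K\Delta$ roots of $Q_1[p]$.

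Suppose that another $\tilde p\in\mathcal S$ has the same residue as $p$. Then $\tilde p-p$ vanishes at $\theta$ to some order $v$ with $K\le v\le\Delta<q$. For $l<K$, its $l$-th derivative vanishes to order exactly $v-l$. However,
$$0=Q_1[p]\,(\tilde p-p)^{(i)}+(Q_1[\tilde p]-Q_1[p])\,\tilde p^{(i)}+(Q_0[\tilde p]-Q_0[p]).$$
The first term vanishes to order exactly $v-i$, and the other two to higher order. This is a contradiction.

Remove $p$ and repeat. We obtain an ordering of $\mathcal S$ in which each polynomial shares its residue with a later one for at most $K\Delta$ values of $\theta$. The decoder returns the last polynomial with the given residue. ∎

### A.3 The family of requests

The following lemma is the main step. The sets $E$ in it will be the components that a policy leaves out.

**Lemma 3.** *There are a set $\mathcal U$, an integer $D\ge4$, and positively weighted families $\mathcal R_{j,b}$ of nonempty subsets of $\mathcal U$, for $j\in[T]$ and $b\in\{\pm1\}$. Both $|\mathcal U|$ and the total number of these subsets are at most $\exp(\Pi^{O(1)})$. If $F_{j,b}(E)$ denotes the total weight of the members of $\mathcal R_{j,b}$ that meet $E$, then:*

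*(a) for every $\omega$, there is a set $E_\omega$ of size $D$ with $F_{j,\omega_j}(E_\omega)\le3$ for all $j$;*

*(b) for every $j$ and every $E\subseteq\mathcal U$ with $|E|\ge D/4$, we have $\max_bF_{j,b}(E)>T$.*

*Proof.* Inequality (2) applies to tables, whereas $E$ is an arbitrary set. We add bundles that force every large set of small weight to behave like a table.

**Parameters.** Take $h$ and $\gamma$ from Lemma 1, and put
$$\delta=\Big(\frac{\gamma}{20h^2}\Big)^8,\qquad m=\big\lceil h^2\delta^{-2}\ln(8T)\big\rceil.$$
For an integer $K\ge2$, let $\Delta=h(K+1)$, and let $q$ be a prime between $8hNK^4/\delta^2$ and twice that number. Put
$$D_0=h2^hq^{h-1},\qquad D_1=2^hq^h,\qquad D=D_0^m/2.$$
The logarithm of $2D_0^m(K\Delta+1)$ is at most $\Pi^{O(1)}\log K$. We can therefore fix $K\le\Pi^{O(1)}$ such that
$$2D_0^m(K\Delta+1)<2^K.\tag{3}$$
Then $\ln D_0^m\le K$, and the choice of $q$ gives
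$$(\ln D_0^m+2)\sqrt{K\Delta/q}\le\delta.\tag{4}$$

**Ground set.** Fix a surjection $\mathrm{lab}:\mathbb F_q\to\Sigma$. A *record* is a tuple $x=(i,u,y,p_0,p_1)$, where
$$i\in[h],\qquad u\in\{0,1\}^h,\qquad y\in\mathbb F_q^{[h]\setminus\{i\}},$$
and $p_0,p_1\in\mathbb F_q[z]$ have degree at most $\Delta$. Its *label* is $s=\mathrm{lab}(p_{u_i}(0))$. Let $\mathcal U$ be the set of $m$-tuples of records.

For $\theta\in\mathbb F_q$, put $\beta_\theta=z(z-\theta)^K$. A record has $2q$ distinct *views*, one for each $(e,\theta)\in\{0,1\}\times\mathbb F_q$:
$$\big(u',\ y',\ p_e+\beta_\theta\,p_{1-e}\big).$$
Here $u'$ is $u$ with its $i$-th bit replaced by $e$, and $y'$ is $y$ with $\theta$ inserted in position $i$.

**Bundles.** Put $\phi_0(u,s)=(a(u),s)$ and $\Theta_0=H(a(U))$. The maps $\phi_0$ and $\phi_{j,b}$ act on a record through its pair $(u,s)$, and on $\mathcal U$ coordinatewise. The family $\mathcal R_{j,b}$ consists of the nonempty sets of the following three kinds, with repetitions allowed.

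1. For each $m$-tuple of views, the set of elements whose $l$-th record has the $l$-th view for every $l$. Its weight is $D_1^{-m}$.
2. Each fibre of $\phi_0$ on $\mathcal U$, with weight $e^{-m(\Theta_0+\delta)}$.
3. Each fibre of $\phi_{j,b}$ on $\mathcal U$, with weight $e^{-m(\Theta_{j,b}+\delta)}$.

We have $|\mathcal U|=(D_0q^{2\Delta+2})^m$, and each family has at most $((2q)^m+2)|\mathcal U|$ members. The size bounds follow.

**Proof of (a).** Choose $g:\{0,1\}^h\to\mathbb F_q$ with $\mathrm{lab}(g(u))=f_\omega(a(u))$. For each of the $D_0$ triples $(i,u,y)$, define a *planted* record by
$$p_e=\sum_{v\in\{0,1\}^h:\ v_i=e}g(v)\prod_{l\ne i:\ v_l\ne u_l}\beta_{y_l}.$$
Since $\beta_\theta(0)=0$, its label is $f_\omega(a(u))$. The last entry of each of its views is
$$\sum_vg(v)\prod_{l:\ v_l\ne u'_l}\beta_{y'_l},$$
which depends only on $(u',y')$. Thus the planted records have at most $D_1$ views in all. The sets of the first kind that contain a planted $m$-tuple have total weight at most $1$.

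Let $\phi$ be one of the $T+1$ maps $\phi_0,\phi_{1,\omega_1},\dots,\phi_{T,\omega_T}$, and let $\Theta$ be its associated number. For a uniform planted record, the negative log-probability of its $\phi$-value lies in $[0,h]$. Its mean is at most $\Theta$, by (1) or by the definition of $\Theta_0$.

By Hoeffding's inequality, all but a fraction $e^{-2m\delta^2/h^2}\le(8T)^{-2}$ of the planted tuples have a $\phi$-value of probability at least $e^{-m(\Theta+\delta)}$. There are at most $e^{m(\Theta+\delta)}$ such values.

At least half of the planted tuples have this property for all $T+1$ maps. Let $E_\omega$ consist of $D$ of them. Each of the three kinds of sets contributes at most $1$ to $F_{j,\omega_j}(E_\omega)$.

**Proof of (b).** Suppose that $|E|\ge D/4$ and $F_{j,1}(E),F_{j,-1}(E)\le T$. By passing to a subset, we may assume that $D_0^m/8\le|E|\le D_0^m$.

Let $X=(X_1,\dots,X_m)$ be uniform on $E$. For each $l$, let $O_l$ be the view of $X_l$ at an independent uniform pair $(e_l,\theta_l)$, and put $O=(O_1,\dots,O_m)$. Let $L$ be an independent uniform element of $[m]$, and set
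$$Z=(L,X_1,\dots,X_{L-1}),\qquad x=X_L,\qquad o=O_L.$$
Below, $i,u,y,p_0,p_1,s$ refer to $x$, and $e,\theta,u'$ refer to $o$.

*Step 1: the view says almost nothing about $(i,u_i)$.* The variable $O$ takes at most $TD_1^m$ values, while $H(X,O)=\ln|E|+m\ln(2q)$. Since $2qD_0=2hD_1$,
$$H(X\mid O)\ge m\ln(2h)-\ln(8T).$$
The chain rule gives $H(X\mid O)\le\sum_lH(X_l\mid O_l,X_1,\dots,X_{l-1})$. Hence
$$H(x\mid o,Z)\ge\ln(2h)-\delta.$$

From $(o,i,u_i)$ we can read off $u,y,e,\theta$ and $p_e+\beta_\theta p_{1-e}$, and hence $p_e\bmod(z-\theta)^K$. Given $L$, at most $2D_0^m$ polynomials occur in coordinate $L$ of $E$. Moreover, $\theta$ is independent of $(L,X,e)$.

By (3) and Lemma 2, we can recover $p_e$ with error probability at most $K\Delta/q$. Subtracting it and dividing by $\beta_\theta$ recovers $p_{1-e}$, and thus $x$. By (F1) and (4), $H(x\mid o,i,u_i,Z)\le\delta$. It follows that
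$$H(i,u_i\mid u',Z)\ge H(i,u_i\mid o,Z)\ge\ln(2h)-2\delta.\tag{5}$$

*Step 2: $u$ is almost uniform given $Z$.* Let $\nu$ be the law of $(Z,u')$, and let $\nu^l$ be that law with bit $l$ of $u'$ flipped. By (5) and Pinsker's inequality, the law of $(Z,u',i,u_i)$ is within total variation distance $\sqrt\delta$ of the product of $\nu$ and the uniform law on $[h]\times\{0,1\}$.

The law of $(Z,u',i,u_i)$ is unchanged by flipping bit $i$ of $u'$, because that bit is the independent coin $e$. The triangle inequality therefore gives
$$\frac1h\sum_{l=1}^hd_{\rm TV}(\nu,\nu^l)\le2\sqrt\delta.$$
Resampling bit $l$ uniformly moves $\nu$ by $\frac12d_{\rm TV}(\nu,\nu^l)$, and resampling never increases distances. Thus resampling all $h$ bits moves $\nu$ by at most $h\sqrt\delta$.

So $(u',i,u_i)$ is, up to distance $(h+1)\sqrt\delta$, uniform and independent of $Z$. This triple determines $u$, and a uniform triple gives a uniform $u$. We can therefore construct a uniform $U$, independent of $Z$, such that
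$$\mathbb P(u\ne U)\le\zeta:=2h\sqrt\delta.\tag{6}$$

*Step 3: the label is almost a function of the position.* Let $\phi$ be one of $\phi_0,\phi_{j,1},\phi_{j,-1}$, with associated number $\Theta$. The set $E$ meets at most $Te^{m(\Theta+\delta)}$ of its fibres. By the chain rule,
$$H(\phi(u,s)\mid Z)\le\tfrac1mH\big(\phi(X_1),\dots,\phi(X_m)\big)\le\Theta+2\delta.\tag{7}$$
By (6) and (F1), $H(a(u)\mid Z)\ge\Theta_0-(h+2)\sqrt\zeta$. Applying (7) to $\phi_0$ gives
$$H(s\mid a(u),Z)\le2\delta+(h+2)\sqrt\zeta.$$
Let $\hat f_Z$ be the table that assigns to each position its most likely label given $Z$. By (F2) and (6),
$$\mathbb P\big((u,s)\ne(U,\hat f_Z(a(U)))\big)\le\zeta+2\delta+(h+2)\sqrt\zeta\le3h\sqrt\zeta.$$

*Step 4: contradiction.* By (F1) and (7), for both values of $b$,
$$\mathbb E\,\mathcal H_{j,b}(\hat f_Z)\le\Theta_{j,b}+2\delta+(h+2)\big(3h\sqrt\zeta\big)^{1/2}.$$
Adding the two inequalities and using (2), we obtain
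$$\gamma\le4\delta+4h\big(3h\sqrt\zeta\big)^{1/2}\le13h^2\delta^{1/8}<\gamma.$$
This contradiction proves (b). ∎

### A.4 The request sequence

*Proof of Theorem 3.* Let $Q\le\exp(\Pi^{O(1)})$ be an integer that bounds both sizes in Lemma 3. Choose $\kappa$ so that $\exp(\Pi^\kappa)\ge8Q^2$. We first describe a construction with integer parameters $B\ge1$ and $k_1\ge BQ$.

**The service.** Let $V$ consist of $B$ copies of each element of $\mathcal U$, together with enough *filler* components to make $|V|=k_1+BD$. Replace each bundle by the set of all copies of its elements. Add every filler to every family as a singleton bundle of weight $T+1$. We keep the notation $\mathcal R_{j,b}$ and $F_{j,b}$.

Call $E\subseteq V$ *$(j,b)$-good* if $|E|\ge3BD/4$ and $F_{j,b}(E)\le T$. A good set contains no filler. If $E$ is $(j,1)$-good and $E'$ is $(j,-1)$-good, then Lemma 3(b) gives $|E\cap E'|<BD/4$. Hence
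$$|E\triangle E'|>BD.\tag{8}$$

**The arrivals.** Let $M_0$ be the cost of fetching one component, and put $W=M_0BD$. Take any $c$ with
$$0<c\le\min\Big\{W,\ \frac{T}{\max_{j,b}F_{j,b}(V)}\Big\},$$
and put $\ell=\lceil W/c\rceil$.

Time is divided into independent *frames*. Each frame has a uniform message $\omega$ and consists of $T$ rounds of $\ell$ slots. In each slot of round $j$, independently, the request is $R\in\mathcal R_{j,\omega_j}$ with probability equal to its weight times $W/(T\ell)$. These probabilities sum to at most $1$. With the remaining probability there is no request.

**Offline cost.** In each frame, host all of $V$ except the copies of $E_\omega$. This is a set of exactly $k_1$ components. Apart from the initial fetch, the fetch cost is at most $W$ per frame. By Lemma 3(a), the expected forwarding cost is at most $3W$ per frame.

**Online cost.** Consider a policy that chooses $S_t$ before seeing $R_t$, and put $E_t=V\setminus S_t$. Assume that it satisfies the following condition.

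$(*)$ In every slot with $|E_t|<3BD/4$, the policy pays rent at least $c$.

We claim that it pays at least $W/8$ per round in expectation, under the following accounting. There are no more evictions than fetches, so we may replace fetch costs by a charge of $\frac12M_0|E_t\triangle E_{t-1}|$. We also replace each forwarding cost in round $j$ by its conditional expectation $F_{j,\omega_j}(E_t)W/(T\ell)$. A slot in which $E_t$ is not $(j,\omega_j)$-good then costs at least $W/\ell$.

Let $E$ be the omitted set in the slot preceding round $j$. By (8), for at least one sign $b$, every $(j,b)$-good set differs from $E$ in more than $BD/2$ components. Since $\omega_j$ is independent of $E$, it is such a sign with probability at least $1/2$.

In that event, either the policy reaches a good set during the round and is charged at least $W/4$, or it never does and pays at least $W$. This proves the claim. The expected cost per frame is therefore at least $TW/8$.

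If the offline cost per frame is at most $\lambda W$ in expectation, we average the competitive inequality over the input and let the number of frames grow. This gives
$$\rho\ge\frac{T}{8\lambda}.\tag{9}$$

**Part (a).** Take $k_1=k$, $B=1$, $M_0=M/n$, and constant rent $c$. We have $|V|\le2k\le n$, and components outside $V$ are never requested. If $|E_t|<D$, the policy hosts the whole service, so $(*)$ holds.

The offline rent per frame is $T\ell c\alpha\le\ell c\le2W$. Thus (9) applies with $\lambda=6$ and gives $T/48$.

**Part (b).** Take $k_1=k-Q$, $B=\lfloor k_1/Q\rfloor$ and $M_0=1$. Since $k\ge8Q^2$, we have $B\ge k/(2Q)\ge Q$. Since $D\ge4$,
$$k_1+BD/4\ge k+\frac{k}{4Q}\ge(1+\varepsilon)k.$$
The online policy thus always omits at least $3BD/4$ components of $V$, so $(*)$ holds vacuously.

A policy in Model 2 may act after seeing a request. Replace it by the policy that hosts, throughout each slot, the set held when that slot's request arrives. Whenever the new policy forwards, the original one pays at least one unit to fetch or to forward. The replacement therefore at most doubles the cost. With $\lambda=4$, (9) gives the ratio $T/64$ for the bundle version. Empty slots can be deleted, since this neither helps the online policy nor raises the offline cost.

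For the dependency version, add a vertex $v_R$ for each bundle $R$ other than the filler singletons, with an edge to each member of $R$. Request $v_R$ in place of $R$. There are at most $Q$ new vertices, each with fewer than $k$ descendants.

The offline policy also hosts every $v_R$ whose bundle it hosts. This fits in capacity $k$ and adds at most $Q\le W$ per frame, so $\lambda=5$. Ignoring the new vertices turns any online policy into a policy for the bundle version with no larger cost. The ratio is therefore at least $T/80$. ∎

## Appendix B: Proofs of the Remaining Results

### B.1 A code of small complexity

The following is the matching-vector construction [12, 13, 14], with a slowly growing number of probes. We include the proof to make the dependence on that number explicit.

**Lemma 4.** *For every sufficiently large $r$, there is a code with $\log_2T=2^{r^2}$, $d=2^r$, $\eta=1/2$ and $\ln\Pi=O(r^22^r)$.*

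*Proof.* Choose distinct primes $p_1,\dots,p_r$ in $(2^r,2^{r+1})$. Put $\nu=2^{r^2}$, so that $\nu<\prod_ip_i$, and index the message bits by $j\in\{0,1\}^\nu$. Let $\Sigma$ be the field with $2^{\prod_i(p_i-1)}$ elements. For every $i$, it contains an element $\zeta_i$ of order $p_i$.

Let $\mathcal A_i$ be the space of polynomials over $\mathbb F_{p_i}$ in $\nu$ variables with degree less than $p_i$. Give $\mathcal A=\bigoplus_i\mathcal A_i$ the uniform distribution. For $g=(g_1,\dots,g_r)\in\mathcal A$, put
$$\chi_j(g)=\prod_i\zeta_i^{g_i(j)},\qquad f_\omega(g)=\sum_{j:\ \omega_j=-1}\chi_j(g).$$

On $\{0,1\}^\nu$, the Hamming distance from $j$ is an affine function. Hence
$$v_{j,i}=1-\mathrm{dist}(j,\cdot)^{p_i-1}$$
belongs to $\mathcal A_i$, and $v_{j,i}(j)=1$. If $j'\ne j$, some $p_i$ does not divide $\mathrm{dist}(j,j')$, and then $v_{j,i}(j')=0$. Since $\Sigma$ has characteristic two,
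$$\sum_{I\subseteq[r]}f_\omega\Big(g+\sum_{i\in I}v_{j,i}\Big)=\sum_{j':\ \omega_{j'}=-1}\chi_{j'}(g)\prod_i\big(1+\zeta_i^{v_{j,i}(j')}\big)$$
is zero exactly when $\omega_j=1$.

The $j$-th test uses these $2^r$ positions for a uniform $g$. It also draws a uniform $\mathbb F_2$-linear map $\psi:\Sigma\to\mathbb F_2$ and sets every $\sigma_\tau$ equal to $(-1)^\psi$. Then $\Lambda_j(f_\omega)$ is $1$ if $\omega_j=1$, and $0$ otherwise. We may take $\lambda_0=\eta=1/2$ and $N=|\mathcal A||\Sigma|$.

Finally, $\dim\mathcal A_i\le(\nu+1)^{2^{r+1}}$, so $\ln\ln N=O(r^22^r)$. The bound on $\Pi$ follows. ∎

### B.2 Proof of Theorem 1(b) and Theorem 2

Put $\lambda=\ln\ln k$ and $r=\lfloor\log_2\lambda-3\log_2\log_2\lambda\rfloor$. Then $r^22^r=o(\lambda)$, so the code of Lemma 4 satisfies $\Pi^\kappa\le\ln k$ for large $k$. Also,
$$\ln\ln T=(1-o(1))\frac{(\ln\lambda)^2}{\ln2}\ge(\ln\lambda)^2,$$
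so $T\ge\Psi(k)$.

For Theorem 1(b), fix all but $\lfloor\min\{1/\alpha,\Psi(k)\}\rfloor$ of the message bits and apply Theorem 3(a). The floor loses a factor of at most $3/2$. For Theorem 2, choose the code with $k^*$ in place of $k$ and apply Theorem 3(b). ∎

### B.3 Proof of Theorem 1(a)

Take an optimal schedule and replace every use of the partial level by the whole service. Its rent and fetch costs grow by a factor of at most $1/\alpha$, and its forwarding cost does not grow. We obtain a two-level schedule of cost at most $C^{\mathrm{OPT}}/\alpha$.

Let $I$ be the total increase of the counter of WN. In a slot where the two-level schedule hosts nothing, the increase is at most that schedule's forwarding cost. Over a maximal interval in which it hosts the service, the increase is at most $M$ plus the decrease, and hence at most $M$ plus the rent. Therefore $I\le C^{\mathrm{OPT}}/\alpha$.

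We now bound the three costs of WN.

- WN pays rent $c_t$ only when the counter has just fallen by $c_t$. Its total rent is at most $I$.
- Each fetch follows a separate climb of the counter from $0$ to $M$. Its total fetch cost is at most $I$.
- Each forwarded request either raises the counter by $1$ or completes such a climb. Its forwarding cost is at most $I+I/M\le2I$.

The total is at most $4I\le4C^{\mathrm{OPT}}/\alpha$. ∎

### B.4 Proof of Corollary 1

Take a comparison protocol with communication $C$. Let the positions be the pairs (server, query), and let $\mu$ be the equal mixture of the two query distributions. The table $f_\omega$ lists the answers for the database whose $j$-th bit is $0$ exactly when $\omega_j=1$.

The $j$-th test runs the client and lists its two queries in random order. By privacy, each listed position has distribution $\mu$. The test composes each of the client's two comparison functions with one common, uniformly random map into $\{\pm1\}$. Thus $\Lambda_j(f_\omega)$ is $1$ if $\omega_j=1$, and $0$ otherwise.

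The position marginals and the function $\Lambda_j$ are determined by $2^{O(C)}$ expectations under the test. By Carathéodory's theorem, they can be preserved while the support of the test is reduced to size $2^{O(C)}$. We obtain a $(T,2^{O(C)},2,1/2)$-code, with $\Pi=O(C+\ln T)$.

The condition $\Pi^\kappa\le\ln k$ now holds for some $T=\exp\exp(\Omega(\sqrt{\ln\ln k}))$ in case (a), and for some $T=\exp((\ln k)^{\Omega(1)})$ in case (b). We conclude as in Section B.2. ∎
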